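# Exact or Arbitrarily Slow: The Penalty Method on Weakly Compact Non-Convex Sets

Claude

*Autonomous unpublished manuscript*

We consider the minimization of real-valued continuous convex functions over a fixed nonempty weakly compact subset of a normed space. Either the distance penalty is exact for all these objectives, or every sequence of continuous penalty functions vanishing on the set performs arbitrarily slowly on some of them. The same alternative holds for all nonempty closed bounded subsets of a Banach space if and only if the space is a Grothendieck space. In every other Banach space, each prescribed rate is, up to scaling, the worst-case rate of the distance penalty on some closed bounded set.

*Keywords:* Penalty method, dual attainment, arbitrarily slow convergence, Grothendieck space

*2020 Mathematics Subject Classification:* 49N15, 90C48, 52A41, 46B20

## 1. Introduction and notation.

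We study the problem

$$(P)\qquad \text{minimize } \phi(x) \text{ over all } x\in A,$$

where $A$ is a nonempty bounded, possibly non-convex, subset of a real normed space $X$. The objective $\phi$ belongs to the class $\mathcal C(X)$ of continuous convex functions from $X$ to $\mathbb R$. Penalization by the distance to $A$ leads to the dual problem

$$(D)\qquad \text{maximize } \inf_{x\in X}\big(\phi(x)+p\,d(x,A)\big) \text{ over all } p\ge 0.$$

The error made by stopping at the parameter $p$ is

$$g_\phi(p):=\inf_A\phi-\inf_{x\in X}\big(\phi(x)+p\,d(x,A)\big)\in[0,+\infty].$$

The duality gap is zero when the non-increasing function $g_\phi$ tends to zero. The penalty is *exact* when $g_\phi(p)=0$ for some $p$, that is, when the gap is zero and $(D)$ has a solution.

Ernst and Volle [10] proved that the gap is zero on every weakly compact set. Our purpose is to determine how far this can be improved on a given set. Is the penalty exact? If not, is there a rate of convergence, or would another penalty function provide one?

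### 1.1. Earlier results.

Our starting point is [10, Corollary 3.4].

**Proposition 1.1.** *Let $A$ be weakly compact, and let $\phi:X\to\mathbb R\cup\{+\infty\}$ be convex, lower semi-continuous and finite somewhere on $A$. Then $\sup(D)=\min(P)$.*

Remark 3.2 of [10] points out, with a non-convex objective, that $(D)$ need not have a solution. For $\phi\in\mathcal C(X)$ there are two classical sources of exactness. The first is Lipschitz continuity of $\phi$ on bounded sets (see [7, Proposition 2.4.3]), which settles the finite-dimensional case. The second is convexity of $A$. The usual argument needs less than convexity, and we recall it for later use.

**Proposition 1.2.** *If $A$ is bounded and star-shaped, then the penalty is exact for every $\phi\in\mathcal C(X)$.*

**Proof of Proposition 1.2.** Let $A$ be star-shaped about $a_0$. Assume that $\inf_A\phi=0$ and that $\phi\le M$ on the closed ball with center $a_0$ and radius $\delta>0$. For $a\in A$, $x\ne a$ and $\sigma:=\|x-a\|/\delta$, we have $a+\sigma a_0=x+\sigma\big(a_0+(a-x)/\sigma\big)$. Hence

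$$0\le(1+\sigma)\,\phi\Big(\frac{a+\sigma a_0}{1+\sigma}\Big)\le\phi(x)+\sigma M,$$

so that $g_\phi(M/\delta)=0$. $\square$

For one given problem, exactness can be characterized through the value function; see Dolgopolik [9], and García-Castaño and Melguizo-Padial [11]. Local exactness for all Hölder objectives of a given exponent is characterized in [9, Corollary 2.9]. These results do not determine the worst behavior of $g_\phi$ on a fixed set as $\phi$ ranges over $\mathcal C(X)$.

The construction of continuous convex functions from weak\*-null sequences is borrowed from Borwein and his collaborators; see the survey [4]. Two classes of Banach spaces from their work will reappear here.

- $X$ has the *DP\* property* if $f_n(x_n)\to0$ whenever $(x_n)\subset X$ is weakly null and $(f_n)\subset X^*$ is weak\*-null. This is equivalent to every $\phi\in\mathcal C(X)$ being bounded on weakly compact sets [2, 3].
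- $X$ is a *Grothendieck space* if weak\*-null sequences in $X^*$ are weakly null. This is equivalent to the continuity on $X^{**}$ of the biconjugate of every $\phi\in\mathcal C(X)$ [5].

Reflexive spaces and $\ell_\infty$ are Grothendieck spaces, and separable Grothendieck spaces are reflexive [12].

**Remark 1.3.** In [10], Proposition 1.1 is derived from Theorem 3.1 of that paper, which is stated for a metric space with an arbitrary coarser topology $\tau$. In that generality an additional hypothesis is needed.

In $\ell_2$, take $A=\{0\}\cup\{e_n:n\ge1\}$ and $B=\{(1+1/n)e_n:n\ge1\}$. The norm topology of $A\cup B$ is discrete. Let $\tau$ be the topological sum of the weak topology on $A$ and the discrete topology on $B$. Then $A$ is bounded and $\tau$-compact, and the function equal to $0$ on $A$ and to $-1$ on $B$ is bounded and $\tau$-continuous. Yet the duality gap equals $1$.

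The proof in [10] uses that two sequences whose mutual distance tends to zero have the same $\tau$-cluster points. This holds for the weak topology, so Proposition 1.1 is unaffected.

### 1.2. Main results and organization.

We compare two opposite properties of a feasible set.

**Definition 1.4.** The set $A$ has the *exact penalty property* $(EP)$ if the distance penalty is exact for every $\phi\in\mathcal C(X)$.

It has the *arbitrary slowness property* $(AS)$ if, for every sequence of continuous functions $P_n:X\to\mathbb R$ vanishing on $A$ and every sequence of positive numbers $\eta_n\to0$, there is $\phi\in\mathcal C(X)$ such that

$$\min_A\phi=0\qquad\text{and}\qquad\inf_X(\phi+P_n)\le-\eta_n\quad\forall n\ge1.$$

The functions $P_n$ need not be related to the distance and may grow with $n$ at any speed. Thus $(AS)$ is a lower bound for every continuous exterior penalty scheme chosen independently of the objective.

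Our main result, Theorem 2.2, shows that each nonempty weakly compact set has exactly one of these properties, and gives a geometric criterion deciding which. The same holds for nonempty closed bounded subsets of Grothendieck spaces. Proposition 2.7 shows that a Banach space contains a weakly compact set with $(AS)$ precisely when it fails the DP\* property.

Section 3 shows that the alternative goes no further. In each Banach space which is not a Grothendieck space, Theorem 3.1 constructs closed bounded sets with any prescribed worst-case rate.

The term "arbitrarily slow" comes from the dichotomy for alternating projections onto subspaces [1]. Our proof is unrelated to that linear theory. It uses a maximality argument of the kind underlying Daneš' drop theorem [8] and the Brézis–Browder principle [6].

### 1.3. Notation and conventions.

We write $\operatorname{co}S$ for the convex hull of $S$, and $t_+:=\max(t,0)$. A *rate* is a non-increasing function $\eta:[1,+\infty)\to(0,+\infty)$ tending to zero at infinity.

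Each $\phi\in\mathcal C(X)$ has a continuous affine minorant. As $A$ is bounded, $\inf_A\phi$ is finite, and there is $\gamma>0$ with $\phi(x)\ge-\gamma-\gamma\|x-a\|$ for all $x\in X$ and $a\in A$. Therefore, for $p>\gamma$ and $a\in A$,

$$\phi(x)+p\|x-a\|<0\ \Longrightarrow\ \|x-a\|\le\frac{\gamma}{p-\gamma}.\tag{1}$$

We also have the scaling rule

$$g_{c\phi}(p)=c\,g_\phi(p/c)\qquad\forall c>0.\tag{2}$$

An *exhaustion* is an increasing sequence $(D_k)_{k\ge1}$ of nonempty bounded open convex sets with union $X$. If $0\in D_1$, then, for $(f_k)\subset X^*$,

$$f_k\le1\text{ on }D_k\text{ for all }k\ \Longrightarrow\ (f_k)\text{ is bounded and weak}^*\text{-null}.\tag{3}$$

Indeed, $D_1$ contains a ball about $0$, and for all $x\in X$ and $t>0$ the points $\pm tx$ eventually lie in $D_k$.

For $a\in X$, a convex set $D$ and an interval $I\subset(0,+\infty)$, put

$$[a,D]_I:=\Big\{\frac{a+\sigma y}{1+\sigma}:\ y\in D,\ \sigma\in I\Big\}.$$

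This set is convex, and it is open when $D$ is open.

## 2. An alternative between exactness and arbitrary slowness.

The only compactness we need is the following condition.

$(G)$ For every sequence $(a_j)\subset A$ and every bounded weak\*-null sequence $(f_k)\subset X^*$, there is $k$ with $\liminf_j f_k(a_j)<1$.

**Remark 2.1.** A weakly compact set is bounded and complete for the norm. It satisfies $(G)$, because a weak cluster point $z$ of $(a_j)$ gives $\liminf_jf_k(a_j)\le f_k(z)\to0$. A closed bounded subset of a Grothendieck space is also complete and satisfies $(G)$: take for $z$ a weak\* cluster point in $X^{**}$.

**Theorem 2.2.** *Let $A$ be a nonempty, bounded, complete subset of a real normed space, satisfying $(G)$. In particular, $A$ may be weakly compact, or closed and bounded in a Grothendieck space. The following assertions are equivalent:*

*(i) $A$ fails $(EP)$;*

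*(ii) there are an open convex set $\Omega$ disjoint from $A$, an exhaustion $(D_k)$, points $b_k\in A$ and numbers $\rho_k>0$ such that $[b_k,D_k]_{(0,\rho_k]}\subset\Omega$ for every $k$;*

*(iii) $A$ has $(AS)$.*

The difficulty lies in (i) $\Rightarrow$ (ii). Failure of exactness only yields truncated cones which stop short of their vertices in $A$. We must replace them by cones reaching their vertices, while keeping the convex hull of all of them disjoint from $A$. This takes three lemmas, in which $A$ is as in the theorem and fails $(EP)$.

**Lemma 2.3.** *There are an exhaustion $(D_k)$ with $0\in D_1$, points $a_k\in A$ and numbers $r_k>0$ such that the sets $Q_k:=[a_k,D_k]_{[r_k,2r_k]}$ satisfy*

$$A\cap\operatorname{co}\bigcup_{k\ge1}Q_k=\emptyset,\qquad\lim_{k\to\infty}\ \sup_{q\in Q_k}\|q-a_k\|=0.\tag{4}$$

**Proof of Lemma 2.3.** Take $\phi\in\mathcal C(X)$ with $\inf_A\phi=0$ and $g_\phi(p)>0$ for all $p$. Let $D_k$ be the interior of the convex set

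$$\{y:\ \|y\|\le k,\ \ \phi(y+z)\le k\text{ whenever }\|z\|\le1/k\}.$$

These sets increase, and they cover $X$ by the continuity of $\phi$.

Fix $k$ and apply (1) with a large $p\ge2k^2$. We obtain $x\in X$ and $a_k\in A$ such that

$$\phi(x)+2k^2\|x-a_k\|<0,\qquad0<\|x-a_k\|\le k^{-3}.$$

Set $r_k:=k\|x-a_k\|$. For $y\in D_k$ and $\sigma\in[r_k,2r_k]$ we have $\|a_k-x\|/\sigma\le1/k$, so

$$(1+\sigma)\,\phi\Big(\frac{a_k+\sigma y}{1+\sigma}\Big)\le\phi(x)+\sigma\,\phi\Big(y+\frac{a_k-x}{\sigma}\Big)\le\phi(x)+2kr_k<0.$$

Thus every $Q_k$ lies in the convex set $\{\phi<0\}$, which misses $A$. Moreover, $\|q-a_k\|\le2k^{-2}(k+\|a_k\|)$ for $q\in Q_k$. It remains to discard finitely many indices so that $0\in D_1$. $\square$

The conclusion of Lemma 2.3 is preserved when we pass to a subsequence of the triples $(D_k,a_k,r_k)$. Write

$$R_n:=\operatorname{co}\bigcup_{j\ge n}Q_j.$$

By (4), these sets are bounded.

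**Lemma 2.4.** *After passing to a subsequence, the following holds: if $y_i\in R_i$ for all $i\ge1$, then $\operatorname{co}\{y_i:i\ge1\}$ meets $D_1$.*

**Proof of Lemma 2.4.** We claim that there are an infinite set $J$ of indices and an index $k_0$ such that $\limsup_{j\in J}f(a_j)<1$ for every $f\in X^*$ with $f\le1$ on $D_{k_0}$.

Otherwise, we find inductively infinite sets $J_1\supset J_2\supset\cdots$ and functionals $f_k$ such that $f_k\le1$ on $D_k$ and $\lim_{j\in J_k}f_k(a_j)\ge1$. By (3), a diagonal subsequence of $(a_j)$ then contradicts $(G)$.

Keep the indices $j\ge k_0$ of $J$ and relabel them. Now $f\le1$ on $D_1$ implies $\limsup_jf(a_j)<1$. If $\operatorname{co}\{y_i\}$ missed the open convex set $D_1\ni0$, separation would give $f\in X^*$ with $f\le1$ on $D_1$ and $f(y_i)\ge1$ for all $i$. But (4) yields

$$\limsup_if(y_i)\le\limsup_jf(a_j)<1,$$

a contradiction. $\square$

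We work with this subsequence from now on. The next lemma adds one cone reaching its vertex, at the cost of finitely many sets $Q_j$.

**Lemma 2.5.** *Let $S$ be a convex, possibly empty, subset of $D_m$ such that $\operatorname{co}(S\cup R_m)$ misses $A$. Then there are $b\in A$, $\rho>0$ and $n\ge m$ such that*

$$A\cap\operatorname{co}\big(S\cup[b,D_m]_{(0,\rho]}\cup R_n\big)=\emptyset.\tag{5}$$

**Proof of Lemma 2.5.** We work in $X\times\mathbb R$. Write $\hat x:=(x,1)$, and let $\mu(v)$ be the last coordinate of $v$. For a convex set $E\subset X$, the set

$$K(E):=\{t\hat x:t>0,\ x\in E\}\cup\{0\}$$

is a convex cone. Put $\widehat A:=\{t\hat a:t>0,\ a\in A\}$, $D:=D_m$ and $r:=r_m$.

For $w\in K(D)$, $z\in K(S)$ and $u\in K(R_m)$, we have

$$\hat a_m+w+z+u\in\widehat A\ \text{ and }\ \mu(w)\le2r\quad\Longrightarrow\quad\mu(w+z)<r.\tag{6}$$

Indeed, otherwise some $\theta\in[0,1]$ satisfies $\mu(w+\theta z)\in[r,2r]$. Since $S\subset D$, this gives $\hat a_m+w+\theta z\in K(Q_m)$. Adding $(1-\theta)z+u$, we obtain a point of $\widehat A$ in $K(\operatorname{co}(S\cup R_m))$, contrary to the hypothesis.

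Call $(w,u)\in K(D)\times K(R_m)$ *admissible* if $\mu(w)<r$ and $\hat a_m+w+u\in\widehat A$. The pair $(0,0)$ is admissible. For $n\ge m$, an *$n$-successor* of an admissible pair $(w,u)$ is an admissible pair $(w',u')$ such that

$$w'-w\in K(D),\qquad u'-u\in K(R_n).$$

This relation is reflexive and transitive.

*Step 1: for some admissible pair and some $n\ge m$, the quantity $\mu(u')$ is bounded over all its $n$-successors $(w',u')$.*

Suppose not. Starting from $(w_0,u_0)=(0,0)$, choose for each $i\ge1$ an $(m+i)$-successor $(w_i,u_i)$ of $(w_{i-1},u_{i-1})$ such that

$$u_i-u_{i-1}=t_i\hat y_i,\qquad t_i\ge r,\qquad y_i\in R_{m+i}\subset R_i.$$

By Lemma 2.4, some convex combination $y=\sum_{i=1}^l\lambda_iy_i$ lies in $D_1\subset D$. Then

$$u:=u_l-r\hat y=\sum_{i=1}^l(t_i-r\lambda_i)\hat y_i\in K(R_m),\qquad w:=w_l+r\hat y\in K(D).$$

We have $r\le\mu(w)\le2r$ and $\hat a_m+w+u=\hat a_m+w_l+u_l\in\widehat A$. This contradicts (6) with $z=0$.

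*Step 2: construction of $b$.*

Fix the integer $n$ and the pair given by Step 1, and now denote this pair by $(w_0,u_0)$. Given $(w_i,u_i)$, put $v_i:=\hat a_m+w_i+u_i$, and let $M_i$ be the supremum of $\mu(\hat a_m+w+u)$ over its $n$-successors $(w,u)$. This supremum is finite by Step 1 and transitivity. Choose an $n$-successor $(w_{i+1},u_{i+1})$ such that

$$M_i-2^{-i}<\mu(v_{i+1})\le M_i.$$

The sequence $(\mu(v_i))$ is non-decreasing, the sequence $(M_i)$ is non-increasing, and they have a common limit $M\ge1$. As $D$ and $R_n$ are bounded, there is a constant $c$ such that

$$\|v_l-v_i\|\le c\,\big(\mu(v_l)-\mu(v_i)\big)\qquad\forall l\ge i.$$

Hence $(v_i/\mu(v_i))$ is a Cauchy sequence in the complete set $A\times\{1\}$. It follows that $v_i\to v:=M\hat b$ for some $b\in A$.

*Step 3: relation (5) holds with $\rho:=r/(2M)$.*

Suppose that a point of $A$ is a convex combination of points from the three convex sets in (5). The weight of $[b,D]_{(0,\rho]}$ is positive, because $\operatorname{co}(S\cup R_m)$ misses $A$. After rescaling, we get

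$$v':=v+w+z+u\in\widehat A,$$

where $w\in K(D)$, $0<\mu(w)\le r/2$, $z\in K(S)$ and $u\in K(R_n)$.

The set $K(D)\setminus\{0\}$ is open. So, for large $i$, the vector $\tilde w_i:=w+v-v_i$ belongs to $K(D)$ and satisfies $\mu(\tilde w_i)<r$. Then

$$v'=\hat a_m+(w_i+\tilde w_i)+z+(u_i+u),\qquad\mu(w_i+\tilde w_i)\le2r.$$

By (6), the pair $(w_i+\tilde w_i+z,\ u_i+u)$ is admissible, and so it is an $n$-successor of $(w_i,u_i)$. Consequently,

$$M+\mu(w)\le\mu(v')\le M_i$$

for all large $i$. This is impossible, since $M_i\to M$ and $\mu(w)>0$. $\square$

**Proof of Theorem 2.2.** (i) $\Rightarrow$ (ii). Set $S_0:=\emptyset$ and $m_1:=1$. Suppose that $S_{k-1}$ is an open convex subset of $D_{m_k}$ and that $\operatorname{co}(S_{k-1}\cup R_{m_k})$ misses $A$. By (4), this is true for $k=1$.

Lemma 2.5 provides $b_k$, $\rho_k$ and $n_k\ge m_k$. Put

$$S_k:=\operatorname{co}\big(S_{k-1}\cup[b_k,D_{m_k}]_{(0,\rho_k]}\big),$$

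and choose $m_{k+1}>n_k$ with $b_k\in D_{m_{k+1}}$. By (5), the inductive hypothesis holds again.

The increasing union $\Omega:=\bigcup_kS_k$ is open, convex and disjoint from $A$. Since $m_k\ge k$, it contains each set $[b_k,D_k]_{(0,\rho_k]}$.

(ii) $\Rightarrow$ (iii). After a translation we may assume that $0\in\Omega$. We may also assume that $\rho_k\le1$. The set

$$\Phi:=\{f\in X^*\setminus\{0\}:f\le1\text{ on }\Omega\}$$

is bounded. By separation, each $a\in A$ satisfies $f(a)\ge1$ for some $f\in\Phi$.

For $f\in\Phi$, let $k(f)$ be the largest $k$ such that $f\le2$ on $D_k$, with $k(f):=0$ if there is none. This number is finite because $f\ne0$. Assertion (ii) gives $f(b_k)+\sigma f(y)\le1+\sigma$ for $y\in D_k$ and $0<\sigma\le\rho_k$. Therefore

$$f(b_k)\le1\quad\forall k,\qquad f(b_k)\le1-\rho_k\quad\forall k>k(f).\tag{7}$$

For any sequence $1=\varepsilon_0\ge\varepsilon_1\ge\cdots$ of positive numbers, define the convex function

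$$\psi(x):=\sup_{f\in\Phi}\frac{f(x)-1}{\varepsilon_{k(f)}}.$$

On the bounded open set $\frac12D_k$, the terms with $k(f)\ge k$ are non-positive, and the other terms are uniformly bounded above. These open sets cover $X$, so $\psi\in\mathcal C(X)$. Also, $\psi\ge0$ on $A$ and $\psi(b_k)\le0$, whence $\min_A\psi=0$.

Let $x_k:=(1-\varepsilon_k)b_k$ and apply (7). If $k(f)\ge k$, then $f(x_k)-1\le-\varepsilon_k\le-\varepsilon_{k(f)}$. If $k(f)<k$, then $f(x_k)-1\le-\rho_k$. Hence

$$\psi(x_k)\le-\rho_k\qquad\forall k\ge1.\tag{8}$$

The right-hand side of (8) does not depend on the sequence $(\varepsilon_k)$, which we now choose.

Let $(P_n)$ and $(\eta_n)$ be as in Definition 1.4. Take $\lambda>0$ with $\lambda\rho_1\ge2\sup_n\eta_n$, and set

$$k_n:=\max\{k\le n:\lambda\rho_k\ge2\eta_n\}.$$

Since $\eta_n\to0$, we have $k_n\to\infty$, so each $k$ equals $k_n$ for only finitely many $n$. Each $P_n$ is continuous and vanishes at $b_k$. We can therefore choose $\varepsilon_k\in(0,\varepsilon_{k-1}]$ successively so that

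$$P_n(x_k)\le\lambda\rho_k/2\qquad\text{whenever }k_n=k.$$

For $\phi:=\lambda\psi$ and every $n$, relation (8) yields

$$\inf_X(\phi+P_n)\le\phi(x_{k_n})+P_n(x_{k_n})\le-\lambda\rho_{k_n}/2\le-\eta_n.$$

(iii) $\Rightarrow$ (i). Take $P_n:=n\,d(\cdot,A)$. $\square$

**Corollary 2.6.** *Let $A$ be as in Theorem 2.2. Each of the following conditions is equivalent to $(EP)$:*

*(a) there is a rate $\eta$ such that every $\phi\in\mathcal C(X)$ satisfies $g_\phi(p)<\eta(p)$ for at least one $p\ge1$;*

*(b) there is a continuous function $P:X\to[0,+\infty)$, vanishing on $A$, such that every $\phi\in\mathcal C(X)$ satisfies $\inf_X(\phi+pP)=\inf_A\phi$ for some $p\ge0$.*

**Proof of Corollary 2.6.** Both conditions follow from $(EP)$. If $(EP)$ fails, then $(AS)$ holds. Taking $P_n:=nP$ contradicts (b).

To contradict (a), take $P_n:=(n+1)\,d(\cdot,A)$ and $\eta_n:=\eta(n)$. The resulting $\phi$ satisfies

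$$g_\phi(p)\ge g_\phi(n+1)\ge\eta(n)\ge\eta(p)$$

for all $n\ge1$ and $p\in[n,n+1]$. $\square$

Every space contains weakly compact sets with $(EP)$, by Proposition 1.2. We now determine where the other case occurs.

**Proposition 2.7.** *A Banach space contains a nonempty weakly compact set with $(AS)$ if and only if it fails the DP\* property. The set can then be taken to consist of a weakly null sequence and its limit.*

**Proof of Proposition 2.7.** Let $A$ be weakly compact with $(AS)$, and apply Lemma 2.3. We have $a_k\notin D_k$, since otherwise $a_k\in Q_k$. Choose $f_k\in X^*$ with $f_k\le1$ on $D_k$ and $f_k(a_k)\ge1$. By (3), $(f_k)$ is weak\*-null. Along a subsequence, $a_k$ converges weakly to some $a$, and $\liminf f_k(a_k-a)\ge1$. So the DP\* property fails.

Conversely, suppose that it fails. Then there are a weakly null sequence $(x_n)$ and a weak\*-null sequence $(f_n)$ with $\inf_nf_n(x_n)>0$. Pick $\ell\in X^*$ and $e\in X$ with $\ell(e)=1$, and set

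$$a_n:=x_n+\big(2^{-n}-\ell(x_n)\big)e.$$

Then $\|a_n-x_n\|\to0$. Passing to a subsequence and rescaling $f_n$, we may assume that

$$f_n(a_n)=1,\qquad f_i(a_n)\le\tfrac12\quad(i\ne n),\qquad t_n:=\ell(a_n)\in(0,\tfrac12],\qquad t_n\to0.$$

Let $A:=\{0\}\cup\{a_n:n\ge1\}$ and

$$\phi(x):=-\ell(x)+\sup_i\frac{(f_i(x)-1+t_i^2)_+}{t_i}.$$

As $(f_i)$ is bounded and weak\*-null, all but finitely many terms vanish on some neighborhood of any given point. Thus $\phi\in\mathcal C(X)$. Moreover, $\phi=0$ on $A$. Testing at $(1-t_n^2)a_n$ gives

$$g_\phi(p)\ge t_n\big(1-t_n^2-p\,t_n\|a_n\|\big),$$

which is positive for large $n$. So $A$ fails $(EP)$, and it has $(AS)$ by Theorem 2.2. $\square$

**Remark 2.8.** In $\ell_2$, the last argument applies with $a_n=e_n$, the coordinate functionals $f_n$, and $\ell=\sum_n2^{-n}f_n$. Hence $\{0\}\cup\{e_n:n\ge1\}$ has $(AS)$. The union of the segments $[0,e_n]$ has $(EP)$, by Proposition 1.2.

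## 3. Sets with a prescribed worst-case rate outside Grothendieck spaces.

Without $(G)$, every intermediate rate occurs. In view of (2), a bound valid for all objectives must allow a constant both in the value and in the argument of $g_\phi$.

**Theorem 3.1.** *Let $X$ be a real Banach space which is not a Grothendieck space, and let $\eta$ be a rate. There is a nonempty closed bounded set $A\subset X$ such that:*

*(a) some $\phi\in\mathcal C(X)$ satisfies $g_\phi(p)\ge\eta(p)$ for all $p\ge1$;*

*(b) for every $\phi\in\mathcal C(X)$ there is $c\ge1$ such that $g_\phi(cp)\le c\,\eta(p)$ for all $p\ge1$.*

In particular, the duality gap on $A$ is zero for all $\phi\in\mathcal C(X)$. If $\eta(p)=p^{-\alpha}$ with $\alpha>0$, then $g_\phi(p)=O(p^{-\alpha})$ for all these objectives, and this order is attained.

**Proof of Theorem 3.1.** By (2) and monotonicity, $g_{c\phi}\ge c\,g_\phi$ for $c\ge1$. Dividing $\eta$ by a constant, we may therefore assume that $\eta\le1$.

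*Step 1: auxiliary sequences.*

There are a weak\*-null sequence $(\tilde f_n)$ and $x^{**}\in X^{**}$ with $\inf_nx^{**}(\tilde f_n)>0$. Choose $\ell\in X^*$ and $e\in X$ with $x^{**}(\ell)=0$ and $\ell(e)=1$. The functionals

$$f_n:=\frac{\tilde f_n-\tilde f_n(e)\,\ell}{x^{**}(\tilde f_n)}$$

form a bounded weak\*-null sequence, with $f_n(e)=0$ and $x^{**}(f_n)=1$.

By Helly's lemma, there are $y_n\in X$ with $\|y_n\|\le\beta:=\|x^{**}\|+1$ which agree with $x^{**}$ on $\ell,f_1,\dots,f_n$. Since $f_i(y_n)\to0$ as $i\to\infty$, we may pass to a subsequence of the pairs $(f_n,y_n)$ so that

$$\ell(y_n)=0,\qquad f_i(y_n)=1\quad(i\le n),\qquad f_i(y_n)\le1\quad(i>n).\tag{9}$$

Define the continuous convex function

$$h(t):=\sup_{q\ge1}\frac{(t-\eta(q))_+}{q},\qquad t\in\mathbb R.$$

It satisfies $h(0)=0$ and $0<h(t)\le t$ for $t>0$. For each $p\ge1$,

$$t\le\eta(p)+p\,h(t)\qquad\forall t\in\mathbb R,\tag{10}$$

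$$h(t)\le t/p\qquad\forall t\in[0,\eta(p)].\tag{11}$$

For (11), note that the terms with $q\le p$ vanish. In particular, $h(t)/t\to0$ as $t\downarrow0$.

*Step 2: the set $A$.*

Put $\pi x:=x-\ell(x)e$ and $R:=2\beta+1$. For $n\ge1$, let $t_n:=2^{-n}$, $\delta_n:=h(t_n)/t_n\in(0,1]$, and

$$G_n(x):=\max\{\|\pi x\|-R,\ 1-f_1(x),\ \dots,\ 1-f_n(x)\},\qquad H_n:=G_n+\delta_n\ell.$$

The convex functions $H_n$ and the functional $\ell$ have a common Lipschitz constant $L$. Define

$$A_0:=\{x:\ \ell(x)=0,\ \|x\|\le R\},$$

$$A_n:=\{x:\ 0\le\ell(x)\le t_n,\ \ H_n(x)+h(\ell(x))\le0\}\quad(n\ge1),$$

and let $A:=\bigcup_{n\ge0}A_n$.

Each $A_n$ is closed and convex. For $n\ge1$ we have $G_n\le0$ on $A_n$. Hence $\pi A\subset A_0$, and $A$ is bounded. A limit of points of $A_{n_j}$ with $n_j\to\infty$ lies in $A_0$, so $A$ is closed.

By (9) and the relation $\delta_nt_n+h(t_n)=2h(t_n)\le1$, we also have

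$$a_n:=t_ne+\big(1+2h(t_n)\big)y_n\in A_n.$$

*Step 3: proof of (a).*

Let

$$\phi_0(x):=-\ell(x)+\sup_i\frac{(f_i(x)-1)_+}{\delta_i}.$$

Locally, all but finitely many terms vanish, so $\phi_0\in\mathcal C(X)$. On $A_n$, for $n\ge1$, we have $f_n-1\ge\delta_n\ell$, while $\ell=0$ on $A_0$. Thus $\min_A\phi_0=\phi_0(0)=0$.

At $x_n:=t_ne+y_n$, relation (9) gives

$$\phi_0(x_n)=-t_n,\qquad d(x_n,A)\le\|x_n-a_n\|\le2\beta\,h(t_n).$$

Given $p\ge1$, choose $n\ge1$ with $\eta(p)/2\le t_n\le\eta(p)$. For $\phi:=4\beta\phi_0$, relation (11) yields

$$g_\phi(p)\ge4\beta t_n-2\beta p\,h(t_n)\ge2\beta t_n\ge\eta(p).$$

*Step 4: proof of (b).*

Let $\phi\in\mathcal C(X)$ with $\inf_A\phi=0$. We may assume that $g_\phi(p)>0$ for all $p$, since otherwise (b) is immediate. Proposition 1.2 provides numbers $p_n\ge1$ such that

$$\phi+p_n\,d(\cdot,A_n)\ge0\qquad\forall n\ge0.\tag{12}$$

For each $m\ge1$, take $p\ge\max\{p_0,\dots,p_m,\gamma+m\}$, with $\gamma$ as in (1). Choose $z_m\in X$ and $b_m\in A$ such that $\phi(z_m)+p\|z_m-b_m\|<0$. By (1), $\|z_m-b_m\|\to0$.

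By (12), $b_m\notin A_0\cup\dots\cup A_m$. Hence $0\le\ell(b_m)\le t_m$. Since $(G_n)$ is non-decreasing, we also have $G_n(b_m)\le0$ for $1\le n\le m$. It follows that

$$\phi(z_m)<0,\qquad\ell(z_m)\to0,\qquad\limsup_{m\to\infty}H_n(z_m)\le0\quad\forall n\ge1.\tag{13}$$

We claim that

$$\phi(x)<0,\ a\in A\quad\Longrightarrow\quad h(\ell(a))\le L\|x-a\|.\tag{14}$$

Suppose that (14) fails for some $x$ and $a$. Then $\ell(a)>0$, so $a\in A_n$ for some $n\ge1$. Moreover,

$$\ell(x)\ge\ell(a)-L\|x-a\|>\ell(a)-h(\ell(a))\ge0,$$

$$H_n(x)\le-h(\ell(a))+L\|x-a\|<0.$$

Since $h(t)=o(t)$ as $t\downarrow0$, there is $\lambda\in(0,1)$ such that

$$0<\lambda\ell(x)<t_n,\qquad\lambda H_n(x)+h(\lambda\ell(x))<0.$$

By (13), the convexity of $H_n$ and the continuity of $h$, the point $\lambda x+(1-\lambda)z_m$ belongs to $A_n$ for large $m$. But $\phi$ is negative at this point, which contradicts $\inf_A\phi=0$. This proves (14).

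Now let $\phi(x)<0$, $a\in A$ and $p\ge1$. Since $\pi a\in A_0$, relations (12), (10) and (14) give

$$\begin{aligned}-\phi(x)&\le p_0\|x-\pi a\|\le p_0\|x-a\|+p_0\|e\|\,\ell(a)\\&\le p_0\|e\|\,\eta(p)+p_0\big(1+pL\|e\|\big)\|x-a\|.\end{aligned}$$

Put $c:=p_0(1+\|e\|+L\|e\|)$ and take the infimum over $a\in A$. We obtain

$$\phi(x)+cp\,d(x,A)\ge-c\,\eta(p).$$

This inequality also holds when $\phi(x)\ge0$, and (b) follows. $\square$

**Corollary 3.2.** *A real Banach space is a Grothendieck space if and only if each of its nonempty closed bounded subsets has $(EP)$ or $(AS)$. Among separable Banach spaces, this alternative characterizes reflexivity.*

**Proof of Corollary 3.2.** Theorem 2.2 gives the alternative in Grothendieck spaces. In any other Banach space, apply Theorem 3.1 with $\eta(p)=1/p$. Assertion (a) rules out $(EP)$. Assertion (b) rules out $(AS)$, as one sees by taking $P_n:=n\,d(\cdot,A)$ and $\eta_n:=n^{-1/2}$. The last statement holds because a separable Banach space is a Grothendieck space exactly when it is reflexive [12]. $\square$

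**Remark 3.3.** For the set obtained with $\eta(p)=1/p$, assertion (b) reads

$$\inf_A\phi-\phi(x)\le c/p+cp\,d(x,A)\qquad\forall x\in X,\ p\ge1.$$

For $x\notin A$, take $p=\max\{1,d(x,A)^{-1/2}\}$. This shows that the penalty $d(\cdot,A)+\sqrt{d(\cdot,A)}$ is exact for every $\phi\in\mathcal C(X)$, although $d(\cdot,A)$ is not. By Corollary 2.6, this cannot happen on a weakly compact set.

## 4. Conclusions

For real-valued continuous convex objectives on a fixed weakly compact set, the zero duality gap theorem of Ernst and Volle either improves all the way to dual attainment, or admits no rate valid for all objectives. In the second case, no choice of continuous penalty functions vanishing on the set restores a rate. This case already occurs for an orthonormal sequence together with the origin.

For closed bounded sets in Banach spaces, intermediate rates are absent precisely in Grothendieck spaces. In all other Banach spaces, every rate occurs up to scaling. Unbounded feasible sets and smooth objectives are not addressed here.
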